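\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CR}{\overline{\mathbb{R}}}
\newcommand{\Inf}{\mathsf{Inf}}

\title{A Short Proof that Max-Strategy Iteration Solves Systems of
$\vee$-Morcave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ fixpoint equations over $\R\cup\{\pm\infty\}$ in which each
right-hand side is a maximum of finitely many monotone and order-concave
functions, one of them the constant $-\infty$. Gawlitza and Seidl showed that
max-strategy iteration, started at $-\infty$ and switching only for a strict
gain, finds the least solution within $n\cdot|\Sigma|$ steps, where $\Sigma$ is
the set of strategies. We give a short proof of this theorem, with the same
hypotheses and the same bound. It uses the Knaster--Tarski theorem, one
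order-theoretic invariant, and one application of the concavity inequality. The
same invariant justifies their method for evaluating strategies by optimization.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Template-based program analysis leads to systems of monotone equations over
$\CR=\R\cup\{\pm\infty\}$, whose least solutions are the sought invariants. After
a convex relaxation, each right-hand side is a maximum of finitely many
\emph{morcave}, that is, monotone and order-concave, functions. Max-strategy
iteration~\cite{GS12} solves such a system from below. It selects one argument of
each maximum, moves to the least solution of the selected system above the
current vector, and then improves the selection.

It is easy to see that the result is the least solution if the iteration stops.
The difficulty is to show that it stops. The usual argument attaches a value to
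each strategy, such as its least or its greatest fixpoint, and observes that the
values increase. Here, however, the vector computed for a strategy is defined in
terms of the previous vector. For the equation
\begin{equation}\label{eq:sqrt}
  x \;=\; -\infty\vee\tfrac12\vee\sqrt{x},
  \qquad\text{where }\sqrt{x}:=\sup\{r\in\R\mid r^2\le x\},
\end{equation}
the last strategy gives $x=\sqrt x$, with solutions $-\infty$, $0$, $1$ and
$\infty$. The iteration arrives at $1$, which is neither the least nor the
greatest of these. A termination proof has to explain which fixpoints can be
reached.

\subsection{Main Contribution}

We reprove the main theorem of Gawlitza and Seidl~\cite[Sect.~4.5]{GS12}: for a
system of $n$ such equations, each of which offers the argument $-\infty$, the
iteration started at $-\infty$ returns the least solution after at most
$n\cdot|\Sigma|$ steps (Theorem~\ref{t:main}). As in their article, a choice may
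be changed only for a strict gain, the improvement rule is otherwise arbitrary,
infinite values are allowed, and no continuity is assumed.

The idea is to remember, for each variable, the value it had before its most
recent increase. These values form a vector $p$, which we call an \emph{anchor}.
If $x$ is the current vector and $f$ the operator of the current strategy, then
\[
  z\ge p \ \text{ and }\ f(z)\le z \qquad\text{imply}\qquad z\ge x .
\]
This follows from monotonicity alone (Lemma~\ref{l:anchor}). Suppose now that $f$
had another fixpoint $y\ge x$ with the same infinite entries. Prolong the segment
from $y$ to $x$ slightly beyond $x$. The endpoint $z$ still lies above $p$, and
concavity gives $f(z)\le z$, although $z\not\ge x$ (Lemma~\ref{l:greatest}). So a
strategy can recur only after a further variable has become $\infty$, and the
bound follows.

The termination proof does not depend on how strategies are evaluated. To cover
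the algorithm as a whole, we also derive the evaluation method of~\cite{GS12}
(Theorem~\ref{t:eval}). All suprema are taken to be exact, and we make no claim
about the cost of computing them numerically.

\subsection{Related Work}

The algorithm and the statements of both theorems are due to Gawlitza and
Seidl~\cite{GS12}, extending their work in~\cite{GS10,GS11}; see~\cite{GSAGG} for
a comparison with min-strategy iteration. Our references to~\cite{GS12} are to the
arXiv text; we have not consulted the journal version.

Their proof also shows that each iterate is a greatest pre-fixpoint in a suitable
sense, and we owe this plan to them. Their invariant, \emph{feasibility}, asks for
a \emph{pre-fixpoint} strictly below the current fixpoint, from which the latter
is reached. Such a vector need not exist. They therefore introduce a local
dependency relation, partition the variables along it, and ask for one
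pre-fixpoint per block. Maximality is proved by induction over the blocks, using
chain-continuity and concavity of the powers of the operator
\cite[Sects.~3.1--3.3]{GS12}. Feasibility is then extended in stages to infinite
values, the partition is rebuilt after each improvement, and termination is
deduced from an analysis of the evaluation method \cite[Sects.~4.3--4.5]{GS12}.
An anchor is not required to be a pre-fixpoint. As a result, none of these steps
is needed for Theorem~\ref{t:main}. Example~\ref{ex:run} shows the difference.

Two later works treat related iterations. Monniaux and
Seidl~\cite[Lemmas~1 and~2]{MS26} give a brief termination proof for the variant
that takes the greatest solution of each selected system. To conclude that the
result is least, they assume that this solution is the only one above the current
values, and they cite earlier work for two classes of systems with that property.
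The assumption fails for~\eqref{eq:sqrt}, and a substitute for it is exactly what
has to be proved here. Baldan, Eggert, K\"onig and Padoan~\cite[Lemma~3.12]{BEKP}
show that switching only for a strict gain increases the least fixpoint of the
strategy, for non-expansive functions over complete MV-chains.
Lemma~\ref{l:anchor} plays a similar role in our setting, where least fixpoints
need not increase, as~\eqref{eq:sqrt} again shows.

Having an anchor is a kind of local minimality. Minimality of fixpoints of
non-expansive maps was studied by local means in~\cite{AGG}. Applying concavity
along a line through a fixpoint is a classical way to prove uniqueness; see
\cite[Theorem~7.1.3]{SS} and \cite[Sect.~3.3]{GS12}. What we contribute is the
anchor invariant and the observation that it suffices for such an argument.

\subsection{Structure}

Section~\ref{s:prelim} fixes notation. Section~\ref{s:morcave} proves the one fact
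about morcave operators that we need. Section~\ref{s:solve} recalls the algorithm
and proves the main theorem. Section~\ref{s:eval} treats the evaluation of
strategies, and Section~\ref{s:conc} concludes.

\section{Preliminaries}\label{s:prelim}

\paragraph{Vectors.}
We order $\CR^n$ component-wise, write $\vee$ and $\wedge$ for the component-wise
maximum and minimum, and write $\bot$ and $\top$ for the least and the greatest
vector. By $x<y$ we mean $x\le y$ and $x\ne y$. The index $v$ ranges over
$\{1,\dots,n\}$, and $\Inf(x):=\{v\mid x_v=+\infty\}$.

\paragraph{Faces.}
We write $x\sim y$ if $x$ and $y$ have their entries $-\infty$ in the same
positions and their entries $+\infty$ in the same positions. The classes of $\sim$
are called \emph{faces}. An affine combination of vectors from one face is formed
on the real entries and leaves the infinite entries unchanged.

\paragraph{Fixpoints.}
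Let $f:\CR^n\to\CR^n$ be monotone. Following~\cite{GS12}, we call $x$ a
\emph{pre-fixpoint} if $x\le f(x)$ and a \emph{post-fixpoint} if $f(x)\le x$. By
monotonicity, a supremum of pre-fixpoints is a pre-fixpoint. The Knaster--Tarski
theorem~\cite{Tarski} says that a monotone self-map of a complete lattice has a
least fixpoint, which is also its least post-fixpoint. For $f$ we denote it by
$\mu f$. If $x$ is a pre-fixpoint, then $f$ maps the complete lattice
$\{z\mid z\ge x\}$ to itself. Hence there is a least fixpoint $\mu_{\ge x}f$ above
$x$, and
\begin{equation}\label{eq:kt}
  z\ge x\ \text{ and }\ f(z)\le z\qquad\text{imply}\qquad z\ge\mu_{\ge x}f .
\end{equation}

\section{Morcave Operators}\label{s:morcave}

\subsection{Order-Concavity on $\CR^n$}

\begin{definition}[Morcave Functions]
A monotone function $g:\CR^n\to\CR$ is \emph{morcave} if the following hold for
all $x\sim y$:
\begin{description}
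\item[(C1)] If $x\le y$ and $g(x),g(y)\in\R$, then
  $g(\lambda x+(1-\lambda)y)\ge\lambda g(x)+(1-\lambda)g(y)$ for all
  $\lambda\in[0,1]$.
\item[(C2)] If $g(x)\in\R$, then $g(y)<\infty$.
\end{description}
An operator $f:\CR^n\to\CR^n$ is morcave if all its components are.
\end{definition}

This is the definition of \cite[Sect.~3.4]{GS12}, phrased with faces. The further
condition listed there, that the points of a face with a real value form an
order-convex set, holds for every monotone function.

\subsection{Anchored Fixpoints}

\begin{definition}[Anchors]
Let $x$ be a fixpoint of a monotone operator $f$ on $\CR^n$. A vector $p\le x$ is
an \emph{anchor} of $x$ for $f$ if the following hold:
\begin{description}
\item[(A1)] $p_v<x_v$ whenever $x_v>-\infty$.
\item[(A2)] Every post-fixpoint $z\ge p$ of $f$ satisfies $z\ge x$.
\end{description}
\end{definition}

\begin{example}
For $f=\sqrt{\cdot}$, the fixpoint $1$ has the anchor $\frac12$. The fixpoint $0$
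has no anchor, because every $p<0$ is itself a post-fixpoint. \qed
\end{example}

\begin{lemma}\label{l:greatest}
Let $f$ be a morcave operator and $x$ a fixpoint of $f$ that has an anchor. Then
$y\le x$ for every pre-fixpoint $y$ of $f$ with $(x\vee y)\sim x$.
\end{lemma}

\begin{proof}
Since $x\vee y$ is again a pre-fixpoint, we may assume $y\ge x$ and $y\sim x$. Let
$p$ be the anchor. By (A1), there is a $t>0$ so small that
\[
  z:=(1+t)\,x-t\,y
\]
satisfies $z\ge p$. The vectors $z\le x\le y$ lie in one face, and
$x=\frac1{1+t}z+\frac t{1+t}y$.

We show $f(z)_v\le z_v$ for each $v$. Monotonicity gives $f(z)_v\le x_v\le f(y)_v$.
If $x_v$ is infinite, then $z_v=x_v$ and we are done. We are also done if
$f(z)_v=-\infty$. In the remaining case $f(z)_v$ and $f(x)_v=x_v$ are real, and so
is $f(y)_v$ by (C2). Then (C1) yields
\[
  (1+t)\,x_v\;=\;(1+t)\,f(x)_v\;\ge\;f(z)_v+t\,f(y)_v\;\ge\;f(z)_v+t\,y_v ,
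\]
that is, $f(z)_v\le z_v$.

Thus $z$ is a post-fixpoint above $p$. By (A2) we have $z\ge x$, which means
$y\le x$. \qed
\end{proof}

\section{Solving Systems of $\vee$-Morcave Equations}\label{s:solve}

\subsection{Systems and Strategies}

A \emph{system of $\vee$-morcave equations in standard form} consists of equations
\[
  x_v\;=\;-\infty\vee g_{v,1}(x)\vee\dots\vee g_{v,k_v}(x),\qquad v=1,\dots,n,
\]
with morcave functions $g_{v,j}$. Its right-hand sides define a monotone operator
$F$ on $\CR^n$, and its least solution is $\mu F$.

A \emph{strategy} $\sigma$ selects one argument $\sigma(v)$ of the $v$-th maximum,
for each $v$. The selected arguments are the components of a morcave operator
$f_\sigma\le F$. The finite set of strategies is denoted by $\Sigma$.
(In~\cite{GS12}, equal right-hand sides share their choice. Everything below holds
with or without this convention.)

\begin{definition}[Improvements \cite{GS12}]
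Let $x$ be a pre-fixpoint of $f_\sigma$. A strategy $\sigma'$ is an
\emph{improvement} of $\sigma$ at $x$ if the following hold:
\begin{description}
\item[(I1)] If $F(x)\ne x$, then $f_{\sigma'}(x)>x$.
\item[(I2)] If $\sigma'(v)\ne\sigma(v)$, then $f_{\sigma'}(x)_v>f_\sigma(x)_v$.
\end{description}
\end{definition}

An improvement always exists: switch to a largest argument at exactly those $v$
for which $F(x)_v>f_\sigma(x)_v$.

\subsection{The Strategy Improvement Algorithm}

The algorithm of \cite[Sects.~4.2 and~4.3]{GS12} produces strategies $\sigma_i$
and vectors $x^i$. We abbreviate $f_{\sigma_i}$ to $f_i$.

\begin{quote}
\textbf{Start.} Let $\sigma_0$ select $-\infty$ everywhere, and let $x^0:=\bot$.

\textbf{Iteration.} For $i=0,1,2,\dots$: if $F(x^i)=x^i$, return $x^i$. Otherwise
perform an \emph{improvement step}: take any improvement $\sigma_{i+1}$ of
$\sigma_i$ at $x^i$, and let $x^{i+1}:=\mu_{\ge x^i}f_{i+1}$.
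\end{quote}

From now on we fix a system of $\vee$-morcave equations in standard form and a run
of the algorithm on it. All indices refer to iterates that occur in this run.

\begin{lemma}\label{l:run}
Each $x^i$ is a well-defined fixpoint of $f_i$, and $x^i\le\mu F$. Moreover:
\begin{enumerate}
\item $x^i<f_{i+1}(x^i)\le x^{i+1}$.
\item If $\sigma_{i+1}(v)\ne\sigma_i(v)$, then
  $x^i_v<f_{i+1}(x^i)_v\le x^{i+1}_v$.
\item If $f_{i+1}(x^i)_v=-\infty$, and in particular if $x^{i+1}_v=-\infty$, then
  $\sigma_{i+1}(v)$ is the constant $-\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first sentence holds for $i=0$. Assume it for $i$. By (I1),
$x^i<f_{i+1}(x^i)$. Hence the fixpoint $x^{i+1}$ exists, and
$f_{i+1}(x^i)\le f_{i+1}(x^{i+1})=x^{i+1}$. As $\mu F$ is a post-fixpoint of
$f_{i+1}$ above $x^i$, \eqref{eq:kt} gives $x^{i+1}\le\mu F$. This proves the
first sentence and statement~1. Statement~2 now follows from (I2). By
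statements~1 and~2, a switch at $v$ in any of the first $i+1$ steps forces
$f_{i+1}(x^i)_v>-\infty$. This proves statement~3. \qed
\end{proof}

\subsection{Preservation of Anchors}

The next lemma is the heart of the proof. It makes no use of concavity.

\begin{lemma}\label{l:anchor}
Each $x^i$ has an anchor for $f_i$.
\end{lemma}

\begin{proof}
The vector $\bot$ is an anchor of $x^0=\bot$. For the induction step, write
$x,f,x',f'$ for $x^i,f_i,x^{i+1},f_{i+1}$, and let $p$ be an anchor of $x$ for
$f$. Define
\[
  p'_v:=\begin{cases}
    x_v & \text{if } x_v<x'_v,\\
    p_v & \text{if } x_v=x'_v.
  \end{cases}
\]
Then $p\le p'\le x'$, and (A1) holds for $p'$ and $x'$.

To prove (A2), let $z\ge p'$ be a post-fixpoint of $f'$, and put $w:=x\wedge z$.
Then $w\ge p$ and $f(w)\le f(x)=x$. We also have $f(w)\le z$:
\begin{itemize}
\item If $x_v<x'_v$, then $f(w)_v\le x_v=p'_v\le z_v$.
\item If $x_v=x'_v$, then the choice at $v$ was not changed, by
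  Lemma~\ref{l:run}(2). Hence $f(w)_v=f'(w)_v\le f'(z)_v\le z_v$.
\end{itemize}
So $w$ is a post-fixpoint of $f$ above $p$. The induction hypothesis gives
$x\le w\le z$, and \eqref{eq:kt} gives $x'=\mu_{\ge x}f'\le z$. \qed
\end{proof}

\begin{example}\label{ex:run}
The following system, taken from~\cite{GS12}, leads to the operator that motivates
the partition of the variables there:
\[
  x_1=-\infty\vee\bigl((x_2+1)\wedge0\bigr),\qquad
  x_2=-\infty\vee-1\vee\sqrt{x_1}.
\]
The iterates are $\bot$, $(-\infty,-1)$, $(0,-1)$ and $(0,0)$, and the last
operator is $f_3(x)=((x_2+1)\wedge0,\sqrt{x_1})$. The only pre-fixpoint of $f_3$
with two negative entries is $\bot$, which is a fixpoint. Thus $(0,0)$ is not
reached from any pre-fixpoint that is smaller in both entries. The construction
above nevertheless supplies the anchor $(-\infty,-1)$. Indeed, a post-fixpoint $z$
with $z_2\ge-1$ has $z_1\ge0$, and therefore $z_2\ge0$. \qed
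\end{example}

\subsection{Termination}

We can now describe each iterate without reference to its predecessors.

\begin{corollary}\label{c:greatest}
The vector $x^i$ is the greatest pre-fixpoint $y$ of $f_i$ with
$\Inf(y)\subseteq\Inf(x^i)$.
\end{corollary}

\begin{proof}
Clearly $x^i$ is such a pre-fixpoint. Let $y$ be any other. If $x^i_v=-\infty$,
then $\sigma_i(v)$ is the constant $-\infty$, by Lemma~\ref{l:run}(3) or because
$i=0$, and so $y_v=-\infty$. Hence $(x^i\vee y)\sim x^i$, and
Lemmas~\ref{l:greatest} and~\ref{l:anchor} give $y\le x^i$. \qed
\end{proof}

\begin{theorem}[Gawlitza and Seidl]\label{t:main}
On a system of $n$ $\vee$-morcave equations in standard form, every run of the
strategy improvement algorithm returns the least solution after at most
$n\cdot|\Sigma|$ improvement steps.
\end{theorem}

\begin{proof}
By Corollary~\ref{c:greatest}, $x^i$ is determined by $\sigma_i$ and $\Inf(x^i)$.
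The vectors $x^i$ increase strictly. Hence the sets $\Inf(x^i)$ form a chain, in
which each set is determined by its size, and the pairs
$(\sigma_i,|\Inf(x^i)|)$ are pairwise distinct.

If $|\Inf(x^i)|=n$, then $\top=x^i\le\mu F$, so $x^i=\mu F$ and the algorithm
stops. Every index $i$ at which a step is performed thus has its pair in
$\Sigma\times\{0,\dots,n-1\}$, and there are at most $n\cdot|\Sigma|$ such
indices. The returned vector is a fixpoint of $F$ below $\mu F$, so it equals
$\mu F$. \qed
\end{proof}

\section{Evaluating Strategies}\label{s:eval}

The proof of the main theorem is complete. We now show that
Corollary~\ref{c:greatest} also justifies the way in which a step is carried out
in \cite[Sect.~4.4]{GS12}.

Fix a step, and write $x,x',f$ for $x^i,x^{i+1},f_{i+1}$. For a pre-fixpoint $u$
of $f$, let
\[
  P(u):=\{\,y\mid y\sim f(u),\ f(u)\le y\le f(y)\,\},
  \qquad S(u):=\bigvee P(u).
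\]
The set $P(u)$ contains $f(u)$ and is closed under $\vee$. To find $S(u)$, one
maximizes each real coordinate over $P(u)$. These are at most $n$ optimization
problems in real unknowns.

\begin{remark}
The vector $S(u)$ is the one called $\mathsf{suppresol}$ in~\cite{GS12}. The
definition given there omits the bound $f(u)\le y$ and imposes $y_v\le f(y)_v$
only at real entries. The supremum is the same, because $y\vee f(u)\in P(u)$ for
every such $y$.

The problems are convex if the components of $f$ are concave, that is, if (C1)
also holds for incomparable vectors. Indeed, on the convex set
$\{y\mid y\sim f(u),\ y\ge f(u)\}$ the constraints at infinite entries always
hold. Each remaining component of $f$ exceeds $-\infty$ on this set, so by (C2) it
is either constantly $\infty$ or real-valued and concave there. \qed
\end{remark}

Call a monotone $g:\CR^n\to\CR$ \emph{continuous from below} if
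$g(\bigvee C)=\bigvee g(C)$ for every non-empty chain $C$ on which $g>-\infty$.
The \emph{cmorcave} functions of~\cite{GS12} have this property by definition.

\begin{theorem}[Gawlitza and Seidl]\label{t:eval}
In every step of a run as in Theorem~\ref{t:main}, we have $x'=S^n(x)$. If the
components of $f$ are continuous from below, then already $x'=S(x)$.
\end{theorem}

\begin{proof}
Let $u$ be a pre-fixpoint of $f$ with $x\le u\le x'$, and let $s:=S(u)$. Since
$f(u)\le x'$, each $y\in P(u)$ has $\Inf(y)\subseteq\Inf(x')$, and so $y\le x'$ by
Corollary~\ref{c:greatest}. Thus $s$ is a pre-fixpoint with
\begin{equation}\label{eq:between}
  x\le u\le f(u)\le s\le x'.
\end{equation}
By \eqref{eq:kt}, we have $s=x'$ as soon as $f(s)\le s$. We claim that
\begin{equation}\label{eq:image}
  f(y)\le s\qquad\text{for all }y\in P(u).
\end{equation}
If $y_v=\infty$, then $s_v=\infty$. If $y_v=-\infty$, then $f(x)_v=-\infty$, and
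$f(y)_v=-\infty$ by Lemma~\ref{l:run}(3). If $y_v$ is real, then raising this
entry to any real number in $[y_v,f(y)_v]$ keeps the vector in $P(u)$, by
monotonicity. Hence $f(y)_v\le s_v$ in all three cases.

Suppose that $\Inf(s)=\Inf(u)$. Then $\Inf(s)=\Inf(f(u))$ by~\eqref{eq:between},
and the entries $-\infty$ of $s$ are those of $f(u)$ by construction. So
$s\in P(u)$, and \eqref{eq:image} gives $f(s)\le s$, whence $s=x'$. In the
sequence $x,S(x),S^2(x),\dots$, each application of $S$ therefore yields $x'$ or
creates a new entry $\infty$. By~\eqref{eq:between}, the sequence increases and is
bounded by $x'$. Thus $S^n(x)$ equals $x'$ or $\top$, and in the latter case
$x'=\top$ as well.

Now assume continuity from below, and take $u=x$. Being non-empty and closed under
$\vee$, the set $P(x)$ contains a sequence $y^1\le y^2\le\cdots$ with supremum
$s$. If $f(x)_v=-\infty$, then $f(s)_v=-\infty$ by Lemma~\ref{l:run}(3). Otherwise
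$f(y^m)_v>-\infty$ for all $m$, and $f(s)_v=\sup_m f(y^m)_v\le s_v$
by~\eqref{eq:image}. So $f(s)\le s$, and $s=x'$. \qed
\end{proof}

\section{Conclusion}\label{s:conc}

For $\vee$-morcave systems in standard form, the step bound of max-strategy
iteration rests on two separate facts. Monotonicity and strict switching give each
iterate an anchor. Order-concavity makes an anchored fixpoint the greatest
pre-fixpoint in its face. The proof of the first fact works over any complete
linear order, so it can be reused for other classes of equations for which a
counterpart of Lemma~\ref{l:greatest} is available.

\end{document}
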